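# Oil Searching with Several Sources per Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oil searching problem, a drilling budget $B$ must be divided among locations whose contents are unknown. The benchmark is an adversary that knows the contents but not which location is which. McGregor, Onak and Panigrahy showed that, with one source per location, an oblivious strategy finds almost as many sources as this adversary. We show that this fails already with two sources per location, and we determine what replaces it.

Fix $m\ge2$, let each location hold at most $m$ sources at integer depths, and suppose that the adversary can find $k\gg\log^2B$ sources. If $B^{1-1/j}\ll k\ll B^{1-1/(j+1)}$ for an integer $1\le j<m$, then the best fraction of $k$ that an oblivious strategy can guarantee tends to the positive root $\rho$ of
$$(1-\rho)e^{\rho}=1-j/m .$$
A guarantee of $k-o(k)$ is possible if and only if $k\gg B^{1-1/m}$. We also find the exact fractions when the oblivious strategy gets a constant factor more budget. The thresholds do not move, and no constant factor closes the gap.

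## 1 Introduction

Suppose that a well has just struck oil. If a location can hold only one source, we should now move on. If it can hold several, we have to decide whether to go deeper, and the depth of the first strike may say something about what lies below. A researcher who has obtained a first result on a problem faces the same choice. How much is lost by making such choices with no prior knowledge of the field?

McGregor, Onak and Panigrahy [1] introduced the oil searching problem with one source per location. They compare an oblivious algorithm to an adversary that is given the depths in shuffled order. Their main theorem says that if the adversary finds $k$ sources with budget $B$, then an oblivious algorithm finds $k-\tilde O(k^{5/6})$ sources with budget $B(1+o(1))$. Thus whatever is worth knowing about the field can be learned while drilling. We determine how far this principle extends when a location can pay off more than once.

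**Searching for several targets:** Kirkpatrick [2] studies the same kind of benchmark for finding one source. Angelopoulos, López-Ortiz and Panagiotou [3] use it for finding several targets on rays, with at most one target per ray. Rozhoň [4] matches such a benchmark, up to lower-order terms, in scheduling with testing for bounded job lengths. Lidbetter and Lin [5] allow several objects per location, in a zero-sum game where all objects must be found. We know of no earlier bounds against the adversary of [1] with several sources per location.

**Stopping rules:** When to leave a location with several rewards is a classical question in foraging theory, where the prior is usually known [6]. Streeter [7] computes optimal stopping rules for a known prior by putting a price on time and optimizing over the tree of histories. We use a recursion of that kind in Section 4.1.

Closest to our techniques is the work of Chawla, Gergatsouli, Teng, Tzamos and Zhang [8] on Pandora's box with correlations. They observe that early observations can encode later ones in a way that cannot be learned from samples, and they therefore adopt a weaker benchmark. They also compete with a clairvoyant stopping time by extending randomized ski rental [9] to decreasing purchase prices. We borrow both ideas, but keep the unrestricted benchmark. We show that suitable forms of the two ideas give matching bounds, and we locate the points at which the encoding becomes learnable.

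**The Problem:** The *profile* $x$ of a location is a multiset of at most $m$ depths from $\{1,2,\dots\}$. We write $R_x(t)$ for the number of these depths that are at most $t$. An instance $I$ is a list of $n$ profiles, assigned to $n$ locations by a uniformly random permutation.

An algorithm adaptively deepens locations one unit at a time and may return to a location later. Drilling to depth $t$ reveals and collects the sources down to depth $t$. The *cost* is the number of units drilled, and the *yield* is the number of sources collected.

An *adversary* knows $I$ but not the permutation. For an integer $B\ge2$, let $\mathrm{OPT}_I(B)$ be the largest expected yield of an adversary with expected cost at most $B$; we use the same notation for real budgets. An *oblivious* algorithm knows $n$, $m$ and $B$, but not $I$. Running an adversary only with probability $1/\gamma$ shows that
$$\mathrm{OPT}_I(\gamma B)\le\gamma\,\mathrm{OPT}_I(B)\qquad\text{for all }\gamma\ge1. \tag{1}$$

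**Our Contributions:** Fix $m$ and $\gamma\ge1$, and give the oblivious algorithm budget $\gamma B$. For $1\le j\le m$, let $\rho_j$ be the positive root of
$$m\rho=j+(m-j)\,\gamma\,(1-e^{-\rho/\gamma}). \tag{2}$$
The right side minus the left side is positive at $0$ and strictly decreasing in $\rho\ge0$. For $\rho\le1$ it is strictly increasing in $j$. Hence $0<\rho_1<\dots<\rho_m=1$.

We write $f\ll g$ for $f=o(g)$. We show that $\rho_j$ is asymptotically the best fraction of the adversary's yield $k$ that can be guaranteed when
$$\max\{B^{1-1/j},\log^2B\}\ll k\ll B^{1-1/(j+1)} .$$
For $j=m$ the upper restriction on $k$ is not needed. With equal budgets, (2) reads $(1-\rho)e^\rho=1-j/m$ and gives the following rounded values.

| | $\log^2B\ll k\ll B^{1/2}$ | $B^{1/2}\ll k\ll B^{2/3}$ | $B^{2/3}\ll k\ll B^{3/4}$ | $B^{3/4}\ll k$ |
|---|---|---|---|---|
| $m=1$ | 1 | 1 | 1 | 1 |
| $m=2$ | 0.768 | 1 | 1 | 1 |
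| $m=3$ | 0.653 | 0.859 | 1 | 1 |
| $m=4$ | 0.580 | 0.768 | 0.898 | 1 |

The first row is the setting of [1]. The first column is asymptotic to $\sqrt{2/m}$ as $m$ grows.

The lower bound holds even if the adversary has a hard budget and the oblivious algorithm only an expected one. Our algorithm meets a hard budget against an adversary with an expected one. We count only drilling and make no claim about running time. We also do not determine the exact fraction at the thresholds $k=\Theta(B^{1-1/j})$.

Section 2 gives a rule for leaving a location that has produced $j$ sources. Section 3 proves the lower bound. Section 4.1 shows that simple strategies obtain a fraction $\rho_j$ of the optimum, and Section 4.2 shows how to learn them.

## 2 Warm-up: Leaving a single location

In this section a location has been drilled to depth $t_0$ and has produced at least $j$ sources. Further drilling has a price $\lambda>0$ per unit. We compete with someone who sees the whole profile.

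Write $\rho=\rho_j$ and $z=\rho/\gamma$. For $j<m$, define
$$F(u)=1-\gamma\bigl(1-e^{-z(1-u)}\bigr),\qquad 0\le u\le1 .$$
This function is increasing. By (2) and differentiation,
$$F(0)=\frac{(1-\rho)m}{m-j}>0,\qquad F(1)=1,\qquad F'+z(1-F)=\rho . \tag{3}$$
So $F$ is a distribution function on $[0,1]$ whose only atom is at $0$.

> **Algorithm 1:** For leaving a location with $R_x(t_0)\ge j$, at price $\lambda$.
>
> 1. If $j=m$, stop. Otherwise draw $U$ from $F$.
> 2. Continue to depth $t_0+\tau$, where $\tau$ is the first $t\ge0$ such that
> $$R_x(t_0+t)=m\qquad\text{or}\qquad\int_0^t\frac{\lambda\,ds}{m-R_x(t_0+s)}\ge U .$$

The integral is a clock that speeds up as the location is depleted. Since $R_x$ is constant between integers, we can tell before drilling a unit whether the rule would stop inside it. We therefore actually stop at $t_0+\lfloor\tau\rfloor$, which gives the same yield at no greater cost.

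**Lemma 1.** *For every profile $x$ with $R_x(t_0)\ge j$, Algorithm 1 satisfies $\tau\le m/\lambda$ and*
$$E\bigl[R_x(t_0+\tau)-z\lambda\tau\bigr]\ \ge\ \rho\,\max_{t\ge0}\bigl(R_x(t_0+t)-\lambda t\bigr).$$

*Proof.* The case $R_x(t_0)=m$ is immediate. Otherwise, shift and rescale depths so that $t_0=0$ and $\lambda=1$. Let $r(t)=m-R_x(t)$ and $u(t)=\int_0^t ds/r(s)$. Let $T$ be the first time at which $u=1$ or $r=0$.

Then $\tau\le T$, and $\Pr[\tau\le t]=F(u(t))$ for $t<T$. Moreover, $\tau$ has an atom at $T$ only if $r(T)=0$. Since $u'=1/r$,
$$E[r(\tau)]=F(0)r(0)+\int_0^TF'(u(t))\,dt,\qquad E[\tau]=\int_0^T\bigl(1-F(u(t))\bigr)\,dt .$$
By (3) and $r(0)\le m-j$, we get $E[r(\tau)+z\tau]\le(1-\rho)m+\rho T$. Equivalently,
$$E[R_x(\tau)-z\tau]\ge\rho(m-T).$$

Finally, $T\le t+r(t)$ for every $t\ge0$. This is clear for $t\ge T$. For $t<T$ it follows from $1\ge u(T)-u(t)\ge(T-t)/r(t)$, which holds because $r$ is non-increasing. Hence $m-T\ge R_x(t)-t$ for all $t$. Taking $t=0$ also gives $T\le m$. □

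## 3 A lower bound when shallow sources serve as labels

Fix $j<m$ and a small $\delta>0$, and keep $\rho=\rho_j$ and $z=\rho/\gamma$. Let $K$ be sufficiently large in terms of $m,\gamma,\delta$, and suppose that
$$K\le k\le B^{j/(j+1)}/K .$$
We build an instance in which the first $j$ sources of a profile identify it. No label occurs twice, so an oblivious algorithm can never use what it learns.

Put
$$\alpha=m-(m-j)e^{-z},\qquad \beta=1-(1+z)e^{-z}>0,$$
$$n=\Bigl\lceil\frac{(1+\delta)k}{\alpha}\Bigr\rceil,\qquad w=1+j\lceil n^{1/j}\rceil,\qquad L=\frac{(1-3\delta)B}{\beta n}.$$
Since $\binom{w-1}{j}\ge((w-1)/j)^j\ge n$, we can choose $n$ distinct $j$-element subsets of $\{2,\dots,w\}$. We call them *labels*.

Let $\xi_1,\dots,\xi_n$ be independent exponential variables with mean $1$. The $i$-th profile has $j$ sources at the depths in the $i$-th label. It also has a *pocket* of $m-j$ sources at consecutive depths starting at $w+\lceil L\xi_i\rceil$.

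**Lemma 2.** *With probability at least $1-\delta$ over the $\xi_i$, there is an adversary that always finds at least $k$ sources at cost at most $(1-\delta)B$.*

*Proof.* For fixed $\xi_1,\dots,\xi_n$, consider the adversary that drills every location to depth $w$, reads its label $i$, and drills through the pocket if $\xi_i\le z$. Its yield is
$$jn+(m-j)\sum_i\mathbf 1[\xi_i\le z],$$
which has mean $\alpha n\ge(1+\delta)k$. Its cost is at most
$$n(w+m)+L\sum_i\xi_i\mathbf 1[\xi_i\le z].$$
The first term is $O(k^{1+1/j})\le\delta B$. The second has mean $L\beta n=(1-3\delta)B$.

Both sums have bounded i.i.d. terms. By Chebyshev's inequality, with probability $1-O(1/n)\ge1-\delta$ the yield is at least $k$ and the second term of the cost is at most $(1-2\delta)B$. □

**Lemma 3.** *An oblivious algorithm with expected cost at most $\gamma B$ has expected yield at most $\rho\alpha n/(1-3\delta)$, on average over the $\xi_i$.*

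*Proof.* Condition on the algorithm's coins and on the assignment of labels to locations. The offsets $\lceil L\xi_i\rceil$ remain independent geometric variables. So, whatever has been observed, the next unit of drilling reaches a new pocket with probability at most $1-e^{-1/L}\le1/L$.

The expected number of pockets reached is thus at most $\gamma B/L=\gamma\beta n/(1-3\delta)$. The expected yield is at most $n\bigl(j+(m-j)\gamma\beta\bigr)/(1-3\delta)$. By (2) and $\gamma z=\rho$,
$$j+(m-j)\gamma\beta=j+(m-j)\gamma(1-e^{-z})-(m-j)\rho e^{-z}=\rho\alpha .\qquad\square$$

**Theorem 4.** *For all $1\le j<m$, $\gamma\ge1$ and $\epsilon>0$ there is a constant $K$ with the following property. Let $K\le k\le B^{j/(j+1)}/K$, and let $\mathcal A$ be an oblivious algorithm with expected cost at most $\gamma B$ on every instance. Then there is an instance on which an adversary always finds at least $k$ sources at cost at most $B$, while $\mathcal A$ finds at most $(\rho_j+\epsilon)k$ in expectation. The instance has $O(k)$ sources in total, and the depths within each location are distinct.*

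*Proof.* By Lemma 3, some outcome of the $\xi_i$ in the event of Lemma 2 gives $\mathcal A$ an expected yield of at most
$$\frac{\rho\alpha n}{(1-3\delta)(1-\delta)}\le\frac{\rho\,((1+\delta)k+m)}{(1-3\delta)(1-\delta)} .$$
Choose $\delta$ small and then $K$ large. □

**Corollary 5.** *Fix $m\ge2$ and $\gamma\ge1$, and let $1\ll k\ll B$. For every oblivious algorithm with expected cost at most $\gamma B$, there is an instance with $\mathrm{OPT}_I(B)\ge k$ on which its expected yield is at most $k-\Omega(\min\{k,B^{1-1/m}\})$.*

*Proof.* Take $j=m-1$ and $\epsilon=(1-\rho_j)/2$, with $\delta$ and $K$ as in the proof of Theorem 4. Use the construction with $k_0=\min\{k,B^{1-1/m}/K\}$ in place of $k$, and add $\lceil k-k_0\rceil$ copies of the profile $\{1\}$.

No label contains depth $1$, so the adversary recognizes each added location after one unit of drilling. For large $B$, the unused budget $\delta B$ in Lemma 2 pays for all of them.

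The proofs of Lemma 3 and Theorem 4 still bound the oblivious yield from the labelled locations by $(\rho_j+\epsilon)k_0=(1-\epsilon)k_0$. The total yield is at most $k+1-\epsilon k_0$. □

## 4 Matching the bound for an arbitrary set of profiles

We now show that the example above is asymptotically the worst one. Almost all useful drilling takes place at depth $O(B/k)$. For $j\ge2$, there are $O((B/k)^{j-1})$ ways to place fewer than $j$ sources at such depths. When $k\gg B^{1-1/j}$, this number is much smaller than $k$, so we can afford to learn how to act until the $j$-th source appears. Algorithm 1 then takes over.

Fix $0<\delta\le1/27$. Constants in $O(\cdot)$ depend only on $m,\gamma,\delta$. Define *levels* by $H_0=0$ and $H_{i+1}=\lfloor(1+\delta)H_i\rfloor+1$. They grow geometrically, and rounding an integer depth up to a level multiplies it by at most $1+\delta$.

### 4.1 Simple strategies when the set of profiles is known

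Let $1\le j\le m$, and let $D=H_\ell$ with $\ell\ge1$. A *state* is a pair $(i,h)$, where $0\le i<\ell$ and $h$ is a multiset of fewer than $j$ depths, each at most $H_i$. A profile *belongs* to $(i,h)$ if its sources down to depth $H_i$ are exactly $h$.

A *$(j,D)$-rule* is given by a set $P$ of states and a price $\lambda=qm/D$, where $q\le2/\delta$ is a positive integer.

> **Algorithm 2:** For exploring one location with a $(j,D)$-rule.
>
> Start with $i=0$ and repeat the following at depth $H_i$.
> 1. If at least $j$ sources have been found, run Algorithm 1 at price $\lambda$ and stop.
> 2. Otherwise, if $i<\ell$ and the current state is in $P$, drill to $H_{i+1}$ and increase $i$ by one.
> 3. Otherwise, stop.

By Lemma 1, a rule never drills deeper than $2D$. Let $y(\pi)$ and $c(\pi)$ be the expected yield and cost of a rule $\pi$ on a uniformly random profile of $I$.

A rule with $(0,\emptyset)\notin P$ is *idle*. Any other rule has $c(\pi)\ge1$, and it abandons a location without sources at some depth $H_a$ with $1\le a\le\ell$. We call $(j,D,a)$ its *type*. We identify rules that differ only on states they cannot reach.

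**Lemma 6.** *There are $\ell+O(D^{j-1})$ states. There are at most $(2/\delta)2^{S_a}$ rules of type $(j,D,a)$, for numbers $S_a$ with $\sum_{a=1}^{\ell}S_a=O(D^{j-1})$.*

*Proof.* Let $S_a$ count the states $(i,h)$ with $h\ne\emptyset$ and $\min h\le H_a$. A rule of type $(j,D,a)$ is determined by its price and its decisions at these states. The total number of states is $\ell+S_\ell$.

If $j=1$, then $S_a=0$. If $j\ge2$, then $\min\{H_a,H_i\}\le\sqrt{H_aH_i}$ gives
$$S_a\le\sum_{i=1}^{\ell-1}\min\{H_a,H_i\}(H_i+1)^{j-2}=O\bigl(\sqrt{H_a}\,D^{j-3/2}\bigr).$$
Summing over $a$ gives $O(D^{j-1})$, because the levels grow geometrically. □

The adversary samples profiles without replacement, so one location carries information about the others. The next lemma limits the value of this information. It is a variant of the Boxes of Gold lemma of [1], and its proof is in the Appendix.

**Lemma 7.** *Consider boxes holding numbers from $[0,m]$ with average $\mu$. Some boxes are marked, and all unmarked boxes hold the same number. The boxes are opened in uniformly random order up to a stopping time $\nu$, showing the numbers $v_1,\dots,v_\nu$. If $g$ is the expected number of marked boxes opened, then*
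$$E\Bigl[\sum_{t\le\nu}(v_t-\mu)\Bigr]\le2m(2+\sqrt g).$$

For the rest of Section 4.1, fix an instance and an index $j$ such that
$$k=\mathrm{OPT}_I(B)\ge K\max\{B^{1-1/j},\ln^2B\}, \tag{4}$$
where $K$ is sufficiently large in terms of $m,\gamma,\delta$. Write $\rho=\rho_j$ and $z=\rho/\gamma$.

Let $D=H_\ell$ be the first level that is at least $mB/(\delta k)$. Since $k\le mB$, this last quantity is at least $1/\delta$, and so $D$ is at most twice it. Together with (4), this gives
$$\frac{\delta k}{2}\le\frac{mB}{D}\le\delta k,\qquad D^{j-1}+\ln^2B=O(k/K). \tag{5}$$

**Lemma 8.** *For every allowed price $\lambda$ there is a $(j,D)$-rule $\pi$ with*
$$n\bigl(y(\pi)-z\lambda\,c(\pi)\bigr)\ge\rho\bigl((1-2\delta)k-(1+\delta)\lambda B\bigr).$$

*Proof.* We compare both the rule and the adversary to a player who is shown the entire profile at the first level where $j$ sources have appeared. For profiles $x$ of $I$, define $V_i(x)$ backwards from $i=\ell$:
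$$V_i(x)=\begin{cases}\max_{t\ge0}\bigl(R_x(H_i+t)-\lambda t\bigr)&\text{if }R_x(H_i)\ge j,\\ R_x(H_i)&\text{if }R_x(H_i)<j\text{ and }i=\ell,\\ \max\{|h|,\ \mu_s-\lambda(H_{i+1}-H_i)\}&\text{if $x$ belongs to the state }s=(i,h).\end{cases}$$
Here $\mu_s$ is the average of $V_{i+1}$ over the profiles of $I$ that belong to $s$. We have $R_x(H_i)\le V_i(x)\le m$, and $V_0(x)=V$ does not depend on $x$.

*The rule.* Let $P$ consist of the states at which the second term attains the maximum. For a random profile $x$, let $e$ be the final value of $i$ in Algorithm 2. Each execution of step 2 preserves the conditional expectation of $V_i(x)-\lambda H_i$. Hence $E[V_e(x)-\lambda H_e]=V$.

Given $x$, the expected yield minus $z\lambda$ times the expected drilling below $H_e$ is at least $\rho V_e(x)$. If the rule stops in step 1, this is Lemma 1. If it stops in step 3, the yield equals $V_e(x)$. Since $z\le\rho$,
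$$y(\pi)-z\lambda\,c(\pi)\ge\rho V. \tag{6}$$

*The adversary.* Run an optimal adversary. Say that it *opens* a location at the state $s=(i,h)$ if the location's profile belongs to $s$ and the location is drilled deeper than $H_i$.

Consider a location with profile $x$ and final depth $d$. Let $f$ be the first index such that $H_f\ge d$, or $R_x(H_f)\ge j$, or $f=\ell$. The location is opened at one state $s_i$ for each $i<f$, and at no others. We claim that
$$R_x(d)-(1+\delta)\lambda d\le V_f(x)-\lambda H_f+m\,\mathbf 1[d>D].$$
There are three cases.

- If $H_f\ge d$, then $R_x(d)\le V_f(x)$ and $H_f\le(1+\delta)d$.
- If $H_f<d$ and $R_x(H_f)\ge j$, then $V_f(x)\ge R_x(d)-\lambda(d-H_f)$.
- Otherwise $d>H_f=D$, and we use $R_x(d)\le m$.

Next, $V_i(x)\ge\mu_{s_i}-\lambda(H_{i+1}-H_i)$ for $i<f$. Telescoping gives
$$V_f(x)-\lambda H_f\le V+\sum_{i<f}\bigl(V_{i+1}(x)-\mu_{s_i}\bigr).$$
For a state $s=(i,h)$, let $\Delta_s$ be the expected sum of $V_{i+1}(x)-\mu_s$ over the locations opened at $s$. In expectation, at most $B/D$ locations have $d>D$. Summing over all locations and using (5),
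$$k-(1+\delta)\lambda B\le nV+\sum_s\Delta_s+\delta k. \tag{7}$$

*The error terms.* Fix $s=(i,h)$. Regard each profile $x$ belonging to $s$ as a box holding $V_{i+1}(x)$, and mark it if $x$ has a source in $(H_i,H_{i+1}]$. All unmarked boxes hold the same number.

Condition on the adversary's coins and on the positions of the profiles that do not belong to $s$. The remaining locations look identical until they are opened at $s$. Hence each newly opened box is uniform among the unopened ones, and whether another box is opened is determined by those opened so far. Lemma 7 and Jensen's inequality give
$$\Delta_s\le2m(2+\sqrt{g_s}),$$
where $g_s$ is the unconditional expected number of marked boxes opened at $s$.

Suppose that, after the adversary finishes, we round the depth of every location up to a level. Each opening of a marked box then accounts for a different collected source. By (1), $\sum_sg_s\le\mathrm{OPT}_I((1+\delta)B)\le2k$.

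Since $\ell=O(\ln B)$, Lemma 6 and (5) show that the number of states is $S=O(k/K)$. By the Cauchy–Schwarz inequality,
$$\sum_s\Delta_s\le4mS+2m\sqrt{2kS}\le\delta k .$$
Combining this with (6) and (7) proves the lemma. □

A *candidate* is a pair $(\pi,N)$, where $\pi$ is a non-idle rule and $N\le\gamma B$ is a positive integer. It stands for applying $\pi$ to $N$ random locations. A *plan* consists of at most two candidates with $\sum N\le n$. Its yield is $\sum Ny(\pi)$ and its cost is $\sum Nc(\pi)$.

**Lemma 9.** *There is a plan made of $(j,D)$-rules with cost at most $\gamma B$ and yield at least $(\rho-5\delta)k$.*

*Proof.* Let $\lambda_q=qm/D$, and let $Q$ be the first index with $\lambda_Q\ge k/B$. By (5), the prices $\lambda_q$ with $1\le q<Q$ are allowed. For these $q$, let $\pi_q$ be the rule from Lemma 8. Let $\pi_Q$ be idle. With $Y_q=ny(\pi_q)$ and $C_q=nc(\pi_q)$, we have
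$$Y_q\ge(\rho-3\delta)k+z\lambda_q(C_q-\gamma B)\qquad(1\le q\le Q). \tag{8}$$
For $q<Q$ this follows from Lemma 8 and $\lambda_qB<k$. For $q=Q$ the right side is negative.

If $C_1\le\gamma B$, then $Y_1\ge(\rho-3\delta)k-\rho\lambda_1B\ge(\rho-4\delta)k$, and we use $\pi_1$ on all locations.

Otherwise, choose $q$ with $C_q>\gamma B\ge C_{q+1}$, and $p\in[0,1]$ with $pC_q+(1-p)C_{q+1}=\gamma B$. By (8) and (5),
$$pY_q+(1-p)Y_{q+1}\ge(\rho-3\delta)k+\frac{zm}{D}(1-p)(C_{q+1}-\gamma B)\ge(\rho-4\delta)k .$$
Use $\pi_q$ on $\lfloor pn\rfloor$ locations and $\pi_{q+1}$ on $\lfloor(1-p)n\rfloor$ locations. The rounding loses at most $2m\le\delta k$.

In either case, discard idle and unused rules. Each remaining rule has $c(\pi)\ge1$, so it is used on at most $\gamma B$ locations. □

### 4.2 Learning a plan when the set of profiles is unknown

The oblivious algorithm knows neither $j$ nor $D$, so it examines every pair that it can afford. Let $0<\kappa\le\delta^3$ be a sufficiently small constant, chosen before $K$. Call $(j,D)$ *affordable* if
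$$D^j+D\ln^2B\le\kappa B .$$
Under (4), the pair from Section 4.1 is affordable. Indeed, multiplying the second bound in (5) by $D=O(B/k)$ gives $O(B/K)$.

For each type $(j,D,a)$ with $(j,D)$ affordable, let $\Gamma$ be the number of candidates of that type, and put
$$\Lambda=\ln\frac{2mB^2\Gamma}{\delta},\qquad\eta=\frac{2D\Lambda}{\delta^2B},\qquad W=\frac{5m\gamma\eta B}{\delta^2}.$$

To take a *sample* for this type, choose a uniformly random location, with replacement, and drill it to depth $H_a$. If it has a source down to that depth, continue to depth $2D$. The *charge* of the sample is $H_a$ or $2D$ accordingly. Any earlier drilling at the location only lowers the actual cost.

One sample, together with a fresh value of $U$, determines the outcome of every rule of this type. All these rules can therefore be evaluated at once.

> **Algorithm 3:** For finding many sources with budget $\gamma B$ and an unknown set of profiles.
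>
> 1. For each type with $(j,D)$ affordable, take samples until their total charge exceeds $W$.
> 2. Call a candidate $(\pi,N)$ *tested* if its type has at least $\lceil\eta N\rceil$ samples. Let $\hat y$ and $\hat c$ be the average yield and cost of $\pi$ on the first $\lceil\eta N\rceil$ of them.
> 3. Among the plans made of tested candidates with $\sum N\hat c\le(1+3\delta)\gamma B$, choose one that maximizes the *score* $\sum(N\hat y-mB/D)$. Each candidate uses its own $D$, and the empty plan is allowed.
> 4. Apply each rule of this plan to $\lfloor(1-10\delta)N\rfloor$ locations, all chosen uniformly without replacement from the $n$ locations. Count costs as if they were undrilled, and abort if the cost of this step would exceed $(1-\delta)\gamma B$.

**Lemma 10.** *Algorithm 3 never drills more than $\gamma B$.*

*Proof.* Sampling for one type costs at most $W+2D=O(D\Lambda)$. By Lemma 6, $\Lambda=O(S_a+\ln B)$. An affordable pair has $D\le B$ and so $\ell=O(\ln B)$. Summing over $a$, this pair costs $O(D^j+D\ln^2B)$.

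For each $j$, this bound grows geometrically along the levels $D$. The total over all affordable pairs is therefore $O(\kappa B)$, which is at most $\delta B$ for small $\kappa$. Step 4 costs at most $(1-\delta)\gamma B$. □

**Fact 11.** *With probability at least $1-2e^{-\Lambda}$, the average of $t$ i.i.d. variables in $[0,b]$ with mean $\mu$ is within $\delta\mu+b\Lambda/(\delta t)$ of $\mu$.*

Indeed, with this probability Bernstein's inequality [10] bounds the deviation by $\sqrt{2b\mu\Lambda/t}+2b\Lambda/(3t)$. The square root is at most $\delta\mu+b\Lambda/(2\delta t)$.

**Lemma 12.** *Assume (4). With probability at least $1-3\delta$, the plan chosen in step 3 has cost at most $(1+7\delta)\gamma B$ and yield at least $(\rho_j-11\delta)k$.*

*Proof.* Extend the samples of each type to an infinite i.i.d. sequence, so that $\hat y$ and $\hat c$ are defined for all its candidates. At most $mB^2$ types are sampled. By Fact 11 and the union bound, with probability at least $1-\delta$ all their candidates satisfy
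$$|N\hat y-Ny(\pi)|\le\delta Ny(\pi)+\frac{mB}{D},\qquad|N\hat c-Nc(\pi)|\le\delta Nc(\pi)+\delta B. \tag{9}$$

Let $(\pi,N)$ be a candidate in the plan of Lemma 9, of type $(j,D,a)$. If a profile has no source down to $H_a$, then $\pi$ drills it to $H_a$. Otherwise $\pi$ finds at least one source in it. So the expected charge of a sample is at most $c(\pi)+2Dy(\pi)$.

We have $Nc(\pi)\le\gamma B$, and hence $Ny(\pi)\le\gamma k$ by (1). Using (5), the expected total charge of the first $\lceil\eta N\rceil-1$ samples is at most
$$\eta(\gamma B+2D\gamma k)\le\eta\gamma B(1+4m/\delta)\le\delta W .$$
By Markov's inequality, the candidate is tested with probability at least $1-\delta$.

Thus, with probability at least $1-3\delta$, (9) holds and the plan of Lemma 9 consists of tested candidates. Its estimated cost is then at most $(1+\delta)\gamma B+2\delta B$, so it is eligible in step 3. Its score is at least
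$$(1-\delta)(\rho_j-5\delta)k-4mB/D\ge(\rho_j-10\delta)k .$$

Let $Y$ and $C$ be the yield and cost of the chosen plan. By (9), $(1+\delta)Y$ is at least its score, and $(1-\delta)C\le(1+5\delta)\gamma B$. Both claims follow. □

**Theorem 13.** *For all $m\ge1$, $\gamma\ge1$ and $0<\epsilon<1$ there are a constant $K$ and an oblivious algorithm that never drills more than $\gamma B$, with the following property. For every instance and every $1\le j\le m$ such that*
$$k=\mathrm{OPT}_I(B)\ge K\max\{B^{1-1/j},\ln^2B\},$$
*the algorithm finds at least $(\rho_j-\epsilon)k$ sources in expectation.*

*Proof.* Run Algorithm 3 with $\delta=\epsilon/27$. Lemma 10 bounds its cost. Condition on the permutation and on an outcome of steps 1–3 that satisfies Lemma 12.

Let $\tilde Y$ and $\tilde C$ be the yield and cost of step 4 if it is never aborted, counted as if the locations were undrilled. If there is no abort, the algorithm collects at least $\tilde Y$ distinct sources in total. We have
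$$E[\tilde C]\le(1-3\delta)\gamma B,\qquad(\rho_j-22\delta)k\le E[\tilde Y]\le\gamma k .$$
The lower bound uses $2m\le\delta k$, and the last inequality is (1).

Under sampling without replacement, the costs of one rule at two different locations have non-positive covariance. The same holds for its yields. There are at most two rules, and each location costs at most $2\kappa B$ and yields at most $m$. Hence
$$\operatorname{Var}\tilde C\le4\kappa\gamma B^2,\qquad\operatorname{Var}\tilde Y\le2m\gamma k .$$
By Chebyshev's inequality, step 4 aborts with probability at most $\kappa/\delta^2\le\delta$. Therefore
$$E\bigl[\tilde Y\cdot\mathbf 1[\text{abort}]\bigr]\le\delta E[\tilde Y]+\sqrt{2m\gamma k}\le\delta E[\tilde Y]+\delta k .$$
The conditional expected yield is at least $(\rho_j-24\delta)k$. Removing the conditioning leaves at least $(\rho_j-27\delta)k$. □

For $k\le B$, let $\varphi(B,k)$ be the supremum of the fractions of $\mathrm{OPT}_I(B)$ that an oblivious algorithm with budget $\gamma B$ can guarantee, in expectation, on all instances with $\mathrm{OPT}_I(B)\ge k$. The following holds whether that budget is hard or expected.

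**Corollary 14.** *Fix $m\ge2$ and $\gamma\ge1$. Let $B\to\infty$, with $\log^2B\ll k\le B$.*

1. *If $1\le j<m$ and $B^{1-1/j}\ll k\ll B^{1-1/(j+1)}$, then $\varphi(B,k)\to\rho_j$.*
2. *$\varphi(B,k)\to1$ if and only if $k\gg B^{1-1/m}$.*

*Proof.* The first part combines Theorems 4 and 13. For the second, the instance with $B$ copies of the profile $\{1\}$ shows that $\varphi\le1$. If $k\gg B^{1-1/m}$, apply Theorem 13 with $j=m$. Otherwise $k=O(B^{1-1/m})$ along a subsequence, and there Corollary 5 bounds $\varphi$ away from $1$. □

## References

1. McGregor, A., Onak, K., Panigrahy, R.: The oil searching problem. In: ESA (2009)
2. Kirkpatrick, D.: Hyperbolic dovetailing. In: ESA (2009)
3. Angelopoulos, S., López-Ortiz, A., Panagiotou, K.: Multi-target ray searching problems. In: WADS (2011)
4. Rozhoň, V.: Test or run? Scheduling jobs of unknown length. arXiv:2608.30911 (2026)
5. Lidbetter, T., Lin, K.: Searching for multiple objects in multiple locations. arXiv:1710.05332 (2017)
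6. Oaten, A.: Optimal foraging in patches: A case for stochasticity. Theoretical Population Biology **12** (1977) 263–285
7. Streeter, M.: Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285 (2019)
8. Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C., Zhang, R.: Pandora's box with correlations: Learning and approximation. In: FOCS (2020). arXiv:1911.01632
9. Karlin, A.R., Manasse, M.S., McGeoch, L.A., Owicki, S.: Competitive randomized algorithms for nonuniform problems. Algorithmica **11** (1994) 542–571
10. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

## A Proof of Lemma 7

Let $M$ be the number of boxes. The case $M=1$ is trivial, so assume $M\ge2$.

First consider arbitrary real contents with average $0$ and mean square $\sigma^2$. Let $X_t$ be the sum of the first $t$ contents in the random order. We show that
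$$|E[X_\nu]|\le2\sigma\sqrt{E[\nu]} . \tag{10}$$
The first $t$ boxes determine whether $\nu>t$. Given these boxes, the next content has mean $-X_t/(M-t)$. Hence
$$E[X_\nu]=-\sum_{t=1}^{M-1}\frac{E\bigl[X_t\,\mathbf 1[\nu>t]\bigr]}{M-t}.$$
We have $E[X_t^2]=\sigma^2t(M-t)/(M-1)$ and $\Pr[\nu>t]\le E[\nu]/t$. By the Cauchy–Schwarz inequality,
$$|E[X_\nu]|\le\sigma\sqrt{E[\nu]}\,\sum_{t=1}^{M-1}\frac1{\sqrt{(M-1)(M-t)}}\le2\sigma\sqrt{E[\nu]} ,$$
which proves (10).

Now let $p$ be the fraction of marked boxes, and put $b=\sqrt{pE[\nu]}$. Applying (10) to the centered indicators of being marked gives $b^2\le g+2b$. Thus
$$b\le1+\sqrt{1+g}\le2+\sqrt g .$$
The numbers in the boxes lie in $[0,m]$ and agree on all unmarked boxes, so their variance is at most $m^2p$. Applying (10) to these numbers minus $\mu$ bounds the expectation in the lemma by $2mb\le2m(2+\sqrt g)$. □
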